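# A Theoretical Analysis of Entropy Minimization Regularization for Compositional Generalization: A Separation at Three Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2025) proved that a structurally aligned network generalizes compositionally if its representations are unambiguous and minimized, and proposed to minimize them with Gaussian noise and a squared-norm penalty. The resulting guarantee assumes that this regularizer reaches minimum entropy. We study how far that assumption can be removed. On balanced data, it is unnecessary when the intermediate variable has two values. For three or more values, we construct tasks on which exact entropy minimization generalizes perfectly, while every minimizer of the regularized loss discards the intermediate variable entirely. This holds for every noise level, every penalty weight, and every width at least logarithmic in the number of inputs. The minimizers that fit the training data have arbitrarily large entropy and test accuracy below chance. A second construction defeats even exact minimization of mutual information over all stochastic encoders.

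## 1 Introduction

A model generalizes compositionally when it handles new combinations of familiar parts. Li (2025) characterizes provable compositional generalization by a condition called Aligned Structure–Unambiguous Minimized Representation (AS-UMR). It requires the network to have the task's computational graph, with hidden values in bijection with the true intermediate values on the training data.

To reach this condition by training, Li adds noise of variance $\alpha$ to a hidden node $h$ and adds $\beta\|h\|^2$ to the loss. A channel-capacity argument suggests that this minimizes the entropy of $h$. The guarantees for the general approach, the XOR example, and the SCAN task all take minimum entropy as a hypothesis.

The natural improvement would remove that hypothesis: whenever the data are good enough for exact minimization to succeed, the regularizer should succeed too. We call such data *certified* (Definition 4). Our main result rules out this improvement.

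**Theorem 1 (Separation).** *For every $k\ge3$ and infinitely many $n$, there is a task with balanced, certified training data and inputs $x=(z,t)$, where $z\in[k]$ is the true intermediate value and $t\in\{\pm1\}^n$ is a style, with the following property. For all $\alpha,\beta>0$ and every width $d\ge n$, every minimizer of the regularized loss has the form*
$$h(z,t)=\rho\,Ut,\qquad \rho\ge0,\quad U:\mathbb R^n\to\mathbb R^d\text{ a linear isometry}.$$
*If $\rho>0$, which holds whenever $\alpha\beta<2/5$, then:*

1. *All training predictions are correct, test accuracy is below $1/2$, and every swapped test sample (Definition 6) is misclassified.*
2. *The entropy of $h$ is $n-1$ bits. Every function of $h$ that still admits correct training predictions has entropy at least $n/50-\log2$ nats.*

Thus the regularizer retains all of the style and none of $z$, although $z$ is the unique minimum-entropy representation. Quantizing $h$ afterwards cannot repair it. The reason is that the two procedures solve different problems on the graph of inputs that training must distinguish:

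- **Exact minimization** finds a coloring of this graph.
- **The regularizer** finds its least eigenspace.

We make three contributions.

1. A **separation** (Theorem 1), based on a sharp spectral threshold for the regularizer (Proposition 2).
2. A **barrier for mutual information** (Theorem 2), showing that an optimal noise channel does not solve the problem.
3. **Guarantees without the minimum-entropy hypothesis** (Theorem 3), for two values on balanced data and for any number of values on fully contrasted data. A four-input example shows that these data conditions cannot be dropped at any width (Proposition 3).

As a preview, suppose each object has one of three contents and one of sixteen styles. The model sees two exemplars and must say which has the same content as a query. In training, the query is one of the exemplars. For the exemplar pairs of Section 5, the unique smallest adequate representation is the content, at $\log_2 3$ bits. The regularizer learns the four style bits instead, and its test accuracy is exactly $7/15$.

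## 2 Definitions and Assumptions

Logarithms are natural unless bits are specified. Appendix A lists the main symbols.

### 2.1 Setting Definitions

We use the two-component graph of Li's XOR example.

**Definition 1 (Task).** A task has finite sets of inputs $\mathcal X$ and contexts $\mathcal W$, a surjection $z:\mathcal X\to[k]$ with $k\ge2$, and a dataset $\mathcal D\subseteq\mathcal X\times\mathcal W$ with outputs $y=g(z(x),w)\in\{\pm1\}$. The training distribution $P$ has support $\mathcal D_{\rm train}\subseteq\mathcal D$, and the other samples form the test set. Every input occurs in training. For every $(x,w)\in\mathcal D$, some training sample $(x',w)$ has $z(x')=z(x)$.

The last two requirements say that all test component inputs are seen in training. The true computation is therefore a reference graph set in Li's sense.

**Definition 2 (Regularized Loss).** A model of width $d$ consists of an encoder $h:\mathcal X\to\mathbb R^d$ and a decoder $q(y\mid u,w)$. Its loss is
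$$\mathbb E\big[-\log q(y\mid h(x)+\xi,w)\big]+\beta\,\mathbb E\|h(x)\|^2,\qquad (x,w)\sim P,\quad \xi\sim\mathcal N(0,\alpha I).$$
Inference is noiseless. The model predicts the more probable label under $q(\cdot\mid h(x),w)$, with a fixed rule for ties.

This is Li's entropy minimization regularization with cross-entropy loss. Structural alignment holds by construction.

### 2.2 Condition Definitions

**Definition 3 (Conflict Graph).** Two inputs *conflict* if they occur in training with the same context and different outputs. These pairs are the edges of the conflict graph on $\mathcal X$.

A representation admits correct training predictions exactly when it is a proper coloring of this graph (Witsenhausen 1976).

**Definition 4 (Certified Data).** The training data are *certified* if, up to renaming colors, $z$ is both the unique proper coloring of minimum entropy under $P$ and the unique proper coloring with the fewest colors.

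On certified data, either kind of exact minimization yields AS-UMR. Li's theorem then gives correct predictions on every test sample.

**Definition 5 (Balanced and Fully Contrasted Data).** The data are *balanced* if $P(y=1\mid w)=1/2$ in every context. They are *fully contrasted* if any two inputs with different values of $z$ conflict.

Full contrast means that correct training predictions alone force an unambiguous representation.

### 2.3 Optimization Assumption

**Assumption 1 (Expressive Components).** The encoder may be any function, and the decoder may be any conditional distribution continuous in $u$.

For fixed $h$, the unique optimal decoder is then the posterior
$$q(y\mid u,w)\ \propto\sum_{x:\,g(z(x),w)=y}P(x,w)\,e^{-\|u-h(x)\|^2/(2\alpha)}.\tag{1}$$
The loss becomes
$$F(h)=H\big(y\mid h(x)+\xi,\,w\big)+\beta\,\mathbb E\|h(x)\|^2.$$
A *minimizer* is a global minimizer of $F$, equipped with decoder (1). One exists because $F$ is continuous and coercive.

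**Justification.** Li's components are also arbitrary functions. Moreover, the minimizers in Theorem 1 have a linear encoder and a bilinear logit. That theorem therefore holds in every subclass of models containing these maps.

## 3 Derivations

This section states the steps leading to Theorems 1 and 2. Appendix B contains the complete proofs.

Let $\psi(s)=H(y\mid y\sqrt s+N)$, where $y$ is a fair sign and $N$ is an independent standard Gaussian.

**Lemma 1 (Two-Point Loss).** *The function $\psi$ is strictly decreasing and strictly convex on $[0,\infty)$, with $\psi'(0)=-1/2$.*

For balanced data, draw a context and then independently draw one training input of each label from it. Let $(x,x')$ be these inputs in random order. Each has the training marginal, and the operator $(Af)(x)=\mathbb E[f(x')\mid x]$ is self-adjoint. Write $-\tau$ for its least eigenvalue. Since $A$ is stochastic with trace zero, $0<\tau\le1$. Define
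$$\Delta(h)=\mathbb E\langle h(x),h(x')\rangle+\tau\,\mathbb E\|h(x)\|^2\ \ge0,\qquad F_*=\min_{s\ge0}\Big\{\psi(s)+\frac{2\alpha\beta}{1+\tau}s\Big\}.$$
By Lemma 1, the minimizing $s_*$ is unique, and it is positive exactly when $\alpha\beta<(1+\tau)/4$.

**Lemma 2 (Spectral Lower Bound).** *On balanced data, every encoder satisfies*
$$F(h)\ge F_*+\frac{\beta}{1+\tau}\Delta(h).$$
*If $F(h)=F_*$, then:*

- *(a) every coordinate of $h$ lies in the least eigenspace of $A$;*
- *(b) every conflicting pair has squared distance $4\alpha s_*$.*

*Conversely, (a) and (b) imply $F(h)=F_*$ if, within each context, training inputs with the same label have the same code.*

### 3.1 Matching Tasks

Let $G$ be a connected, vertex-transitive and edge-transitive graph on a set $V$ of at least two styles.

**Definition 6 (Matching Task).** The task $T(k,G)$ has inputs $(z,t)\in[k]\times V$, where $z$ is called the *content*.

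- A context is an ordered pair of exemplars $((a,t),(b,t'))$ with $a\ne b$ and $t,t'$ adjacent in $G$.
- Its samples are all inputs with content $a$, labeled $+1$, or content $b$, labeled $-1$.
- Its training samples are the two exemplars, and $P$ is uniform.
- Its *swapped* test samples are $(b,t)$ and $(a,t')$.

These data are balanced, and their conflict graph is the direct product $K_k\times G$. Let $\iota$ be the largest density of an independent set in $G$. Let $-\tau_G$ be the least eigenvalue of the random walk on $G$.

**Proposition 1 (Exact Minimization).** *If $\iota<1/k$, then $T(k,G)$ is certified.*

**Proposition 2 (Spectral Threshold).** *In $T(k,G)$, we have $\tau=\max\{\tau_G,1/(k-1)\}$.*

1. *Suppose $\tau_G<1/(k-1)$, $d\ge k-1$ and $s_*>0$. Every minimizer depends only on content and maps the $k$ contents to a regular simplex. It has AS-UMR and predicts all samples correctly.*
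2. *Suppose $\tau_G>1/(k-1)$ and $d$ is at least the multiplicity of $-\tau_G$. Every minimizer depends only on style. More generally, every encoder satisfies*
$$F(h)-\min F\ \ge\ \beta\,\frac{\tau_G-1/(k-1)}{1+\tau_G}\ \mathbb E\big\|h-\mathbb E[h\mid t]\big\|^2.\tag{2}$$
*If $s_*>0$, every minimizer is correct on training, wrong on all swapped samples, and has test accuracy $(|V|-2)/(2|V|-2)$.*

**Lemma 3 (Local Minimizers).** *In a matching task with $d\ge|\mathcal X|$, every local minimizer of $F$ is global.*

### 3.2 Separation

We need a graph with small independent sets and a strongly negative eigenvalue. For a prime $p$, put $n=\lfloor5p/2\rfloor$. The vertices of $G_p$ are the vectors in $\{\pm1\}^n$ whose coordinates have product $1$. Two vertices are adjacent if they differ in exactly $2p$ coordinates.

**Lemma 4 (Style Graphs).** *For $p=2$ and all sufficiently large primes $p$:*

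1. *$G_p$ is connected, vertex-transitive and edge-transitive.*
2. *$\tau_{G_p}=4p/n-1\ge3/5$, and the least eigenspace is spanned by the $n$ coordinate functions.*
3. *A linear map giving all edges the same length is a multiple of an isometry.*
4. *$\iota\le5/16$ for $p=2$, and $\iota\le2e^{-n/50}$ otherwise.*

For $k\ge3$ and large $p$, Proposition 1 and the second part of Proposition 2 apply together. This gives Theorem 1. The coefficient in (2) is then at least $\beta/16$, so approximate minimizers also depend only weakly on content.

### 3.3 Exact Mutual Information

The norm penalty only bounds mutual information from above, so one might try to minimize mutual information itself. Consider any stochastic encoder that produces a code $u$ from $x$. Call it *lossless* if $H(y\mid u,w)=0$ under $P$.

**Theorem 2 (Mutual Information Barrier).** *For every $k\ge3$, there is a certified matching task with the following property. Every lossless encoder that minimizes $I(x;u)$ among lossless encoders has a code distribution depending only on style. With such an encoder, any decoder with zero training error is almost surely wrong on every swapped sample.*

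Here the styles are the $r$-subsets of $[kr-1]$, adjacent when disjoint, and $r$ is large. Reporting a random element of the style is lossless and costs $\log(k-1/r)<\log k$.

The main work is to prove certification. Now $\iota>1/k$, so a color class can be larger than a content class. We show that using one such class forces all the other classes to be substantially smaller.

## 4 Example Approach

In two cases, Li's approach needs no minimum-entropy hypothesis.

**Theorem 3 (Guarantees for the Regularizer).**

1. *Let $k=2$, and let the data be balanced and certified. For every $d\ge1$ and $\alpha\beta<1/2$, every minimizer has AS-UMR and predicts all samples correctly. For $\alpha\beta\ge1/2$, the only minimizer is $h=0$.*
2. *Let the data be fully contrasted, and let $d\ge k-1$. For all sufficiently small $\alpha\beta$, every minimizer predicts all samples correctly.*

Li's XOR data, with input $(x_1,x_2)$ and context $x_3$, satisfy the first part. Under Assumption 1, the regularizer therefore solves that example exactly when $\alpha\beta<1/2$. Theorem 1 shows that the first part extends to no $k\ge3$.

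## 5 Minimal Example

### 5.1 Task

Take $T(3,G_2)$, where $G_2$ is the Clebsch graph on sixteen vertices. This task has 48 inputs, 480 contexts and 960 training samples. The relevant inequalities are
$$\iota\le\tfrac5{16}<\tfrac13,\qquad \tau_G=\tfrac35>\tfrac12.$$

### 5.2 Results

**Corollary 1 (Three Values).** *For $d\ge5$ and $\alpha\beta<2/5$, the following values are exact. For $d\ge48$, the last row also describes every local minimizer of $F$.*

| Objective | Represents | Entropy (bits) | Train | Test | Swapped |
|---|---|---|---|---|---|
| Exact minimization | content | $\log_2 3$ | $1$ | $1$ | $1$ |
| Regularized loss | style | $4$ | $1$ | $7/15$ | $0$ |

This range includes Li's choices $d=64$ and $\alpha=\beta=0.01$.

### 5.3 Ablation Study

We now remove the data conditions of Theorem 3. Let $\mathcal X=\{1,2,3,4\}$, $\mathcal W=\{1,2,3\}$ and $y=(-1)^{x+w}$, so $z$ is the parity of $x$. The table gives $16P(x,w)$. Dashes mark test samples.

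| | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|
| $w=1$ | 6 | 1 | – | – |
| $w=2$ | – | 1 | 1 | – |
| $w=3$ | – | – | 1 | 6 |

These data have $k=2$ but are unbalanced. They miss full contrast only by the pair $\{1,4\}$.

**Proposition 3 (Failure at Every Width).** *These data are certified. For all $\alpha,\beta>0$ and $d\ge1$, every minimizer misclassifies a test sample.*

## 6 Discussion

### 6.1 The Capacity Argument

A minimizer satisfies $F(h)\le F(0)\le\log2$. Hence
$$I(h;h+\xi)\le\frac{\mathbb E\|h\|^2}{2\alpha}\le\frac{\log 2}{2\alpha\beta}.$$
This bound does not depend on $n$, while the entropy in Theorem 1 grows linearly in $n$. Limiting the information that passes through the channel therefore does not limit the entropy of the representation used at inference.

### 6.2 Component-wise Minimum Entropy

Li's conditional corollaries are not contradicted. They assume that no component can lower its entropy, with the others fixed, without increasing the prediction loss. This hypothesis fails at every nonzero minimizer in Theorem 1.

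To see this, note that the decoder's logit is $\rho\langle u,U(t-t')\rangle/\alpha$ and that $\langle t,t-t'\rangle=4p$. Replace the codes of two styles at Hamming distance two by their midpoint. This lowers the entropy and leaves each such inner product at least $4p-4>0$. Scaling up all codes then makes the prediction loss arbitrarily small.

### 6.3 Future Work

Theorem 1 requires $d\ge n$, where $n=O(\log k)$ suffices. We do not determine whether a narrow layer chosen with knowledge of $k$ always succeeds on balanced, certified data. We also leave open learned noise variances and penalties on a component's internal layers, the latter of which Li's experiments use.

## 7 Related Work

### Compositional Generalization and Deep Learning

Fodor and Pylyshyn (1988) posed the challenge of systematicity, and Lake and Baroni (2018) made it a benchmark. Li et al. (2019) used noise and a norm penalty for primitive substitution. Li (2025), the closest work to ours, explains that success conditionally on minimum entropy. We analyze the minimizers of the regularized loss itself.

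### Recent Theoretical Work

Strouse and Schwab (2017) distinguish entropy from mutual information as compression objectives. Kolchinsky, Tracey, and Van Kuyk (2019) identify degeneracies of the information bottleneck with deterministic labels. Adilova et al. (2026) show that low mutual information need not accompany clustering. Xu (2026) proves that Gaussian marginal matching can force every global minimizer to retain nuisance information. That regularizer rewards additional variation. In our examples, a regularizer intended to compress keeps only the nuisance.

Our constructions draw on graph theory. Zero-error coding was connected to coloring by Witsenhausen (1976). Alon and Orlitsky (1996) compare minimum coloring entropy with the graph entropy of Körner (1973). Those two quantities are the optimal values compared in Theorem 2, which shows that their optimizers can encode independent variables.

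Unique colorability of products with $K_k$ goes back to Greenwell and Lovász (1974). The description of maximum independent sets behind Proposition 1 is a special case of Zhang (2012). Pak and Vilenchik (2013) and Godsil et al. (2018) give conditions under which the optimal vector colorings of a product come from one factor. Proposition 2 is a counterpart for noisy cross-entropy at every noise level. Using intersection theorems to separate vector coloring from coloring follows Karger, Motwani, and Sudan (1998).

### Recent Algorithmic Approaches

Noise with a norm penalty is the fixed-variance form of the variational information bottleneck (Alemi et al. 2017). Kirsch, Lyle, and Gal (2020) derive it as an upper-bounding surrogate for bottleneck objectives, and Ahuja et al. (2021) use variance in place of entropy for out-of-distribution generalization. Discrete bottlenecks (Liu et al. 2021) restrict the number of values directly. On certified data, any model with $k$ codes that fits the training set has AS-UMR.

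## 8 Conclusion

On balanced, certified data, noise and a norm penalty produce AS-UMR when the intermediate variable has two values. From three values onward, they can erase that variable at every noise level and penalty weight, and exact minimization of mutual information can do the same. Full contrast in the training data restores the guarantee for the regularizer.

## Appendix A: List of Symbols

| Symbol | Description |
|---|---|
| $x,w,y$ | Input, context, output |
| $z,k,t$ | Intermediate value (content), its number of values, style |
| $h,d$ | Encoder and its width |
| $\alpha,\beta$ | Noise variance and penalty weight |
| $F,\psi$ | Loss with optimal decoder, two-point loss |
| $-\tau,-\tau_G$ | Least eigenvalues of $A$ and of the walk on $G$ |
| $\iota$ | Largest density of an independent set in $G$ |
| $\mu$ | Uniform probability measure on $[k]\times V$ |

## Appendix B: Proofs

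### B.1 Proofs in Derivations Section

#### Mathematical Preliminaries

**Proof of Lemma 1.** This is a standard property of the Gaussian channel (see Guo, Shamai, and Verdú 2005), which we verify directly. We have $\psi(s)=\mathbb E\log(1+e^{-2L})$ with $L\sim\mathcal N(s,s)$. Gaussian integration by parts gives $\frac{d}{ds}\mathbb Ef(L)=\mathbb E[f'(L)+f''(L)/2]$. With $T=\tanh L$, two applications give
$$\psi'(s)=-\tfrac12\mathbb E(1-T)^2,\qquad \psi''(s)=\tfrac12\mathbb E\big[(1-T^2)(1-4T+3T^2)\big].$$
For $s>0$, the density of $L$ at $l$ is $e^l$ times an even function. Hence $\mathbb E[T(1-T^2)]=\mathbb E[T^2(1-T^2)]$, and so $\psi''(s)=\frac12\mathbb E(1-T^2)^2>0$. At $s=0$ we have $T=0$, giving $\psi'(0)=-1/2$. ∎

**Proof of Lemma 2.** Generate a training sample by drawing $w$, then one input $x^+$ of label $+1$ and one input $x^-$ of label $-1$, and finally an independent fair label that selects between them. Revealing $(x^+,x^-)$ to the decoder cannot increase conditional entropy. Once they are revealed, only the line through their codes matters. Thus
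$$H(y\mid h(x)+\xi,w)\ge\mathbb E\psi(S)\ge\psi(\mathbb ES),\qquad S=\frac{\|h(x^+)-h(x^-)\|^2}{4\alpha}.\tag{3}$$
Expanding the square gives $2\alpha\,\mathbb ES=(1+\tau)\mathbb E\|h\|^2-\Delta(h)$. Therefore
$$F(h)\ge\psi(\mathbb ES)+\frac{2\alpha\beta}{1+\tau}\mathbb ES+\frac{\beta\Delta(h)}{1+\tau}\ge F_*+\frac{\beta\Delta(h)}{1+\tau}.$$
If $F(h)=F_*$, then $\Delta(h)=0$, which is (a). Also $\mathbb ES=s_*$, and strict convexity makes $S$ constant, which is (b).

Under the hypothesis of the converse, revealing $(x^+,x^-)$ does not change the posterior of the label. The first inequality in (3) is then an equality, and (a) and (b) make the others equalities. ∎

#### Matching Tasks

For an independent set $I$ of $K_k\times G$, let $M$ be the set of styles that occur in $I$ with at least two contents. Let $m$ and $\nu$ be the densities in $V$ of $M$ and of its neighborhood $N(M)$. A *content class* is a set $\{a\}\times V$.

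**Lemma 5 (Independent Sets; cf. Zhang 2012).** *The set $M$ is independent, $I$ avoids $[k]\times N(M)$, and*
$$m\le\iota(m+\nu),\qquad k\mu(I)\le1+(k-1)m-\nu\le1+m(k-1/\iota).\tag{4}$$
*If $m=0$ and $\mu(I)\ge1/k$, then $I$ is a content class.*

*Proof.* Suppose $t\in M$ and $(b,t')\in I$ with $t'$ adjacent to $t$. Some $(a,t)\in I$ has $a\ne b$, contradicting independence. This proves the first two claims. Every style outside $M\cup N(M)$ contributes at most one point, so $k\mu(I)\le km+(1-m-\nu)$.

Let $J$ be the image of a maximum independent set of $G$ under a uniformly random automorphism. Replacing $J\cap(M\cup N(M))$ by $M$ preserves independence, so $|M|\le|J\cap(M\cup N(M))|$. Taking expectations gives $m\le\iota(m+\nu)$. This also gives the last inequality in (4).

If $m=0$ and $\mu(I)\ge1/k$, every style occurs with exactly one content. Adjacent styles must have the same content, and $G$ is connected. ∎

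**Proof of Proposition 1.** By Lemma 5, every independent set has mass at most $1/k$, with equality only for content classes. So every proper coloring has entropy at least $\log k$, with equality only for $z$. A coloring with at most $k$ colors has entropy at most $\log k$, so it too must be $z$. ∎

**Proof of Proposition 2.** The operator $A$ is the tensor product of the walks on $K_k$ and $G$. On functions of style alone, its least eigenvalue is $-\tau_G$. On their orthogonal complement, its eigenvalues are $-\theta/(k-1)$, where $\theta$ ranges over the eigenvalues of the walk on $G$. Since $G$ is connected, the least of these is $-1/(k-1)$, attained exactly by mean-zero functions of content. Each context has one training input per label, so the converse in Lemma 2 applies.

*Part 1.* A centered regular simplex indexed by content, with squared side $4\alpha s_*$, attains $F_*$. Every minimizer therefore satisfies (a) and (b), and so is such a simplex. In a matching task, decoder (1) selects the exemplar with the nearer code. All predictions are thus correct.

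*Part 2.* Let $\Pi$ be the orthogonal projection of $\mathbb R^V$ onto the least eigenspace of $G$, and let $e_t$ be the standard basis vectors. Embed this eigenspace isometrically in $\mathbb R^d$ and set $h(z,t)=c\,\Pi e_t$. This encoder satisfies (a). Because $\Pi$ commutes with automorphisms, all edges have the same squared length, namely $2(1+\tau)\mathbb E\|h\|^2$. A suitable $c$ gives (b). Hence $\min F=F_*$, and by (a) every minimizer depends only on style.

The spectral decomposition above gives
$$\Delta(h)\ge\Big(\tau_G-\frac1{k-1}\Big)\mathbb E\|h-\mathbb E[h\mid t]\|^2.$$
With Lemma 2, this proves (2).

If $s_*>0$, the two exemplars of each context have distinct codes and are classified correctly. A swapped sample has the code of the exemplar with the opposite label, so it is misclassified. For each context and style, exactly one of the two samples is classified correctly. Removing the two training samples leaves $|V|-2$ correct predictions out of $2|V|-2$. ∎

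**Proof of Lemma 3.** View $h$ as an $|\mathcal X|\times d$ matrix and put $K=hh^\top$. In a matching task the first inequality in (3) is an equality, and $S$ is linear in $K$. So $F$ is a convex function of $K$.

Suppose $h$ is not a global minimizer, and let $K_*$ be the Gram matrix of one. Since $d\ge|\mathcal X|$, polar decomposition gives $h=K^{1/2}O$ with $OO^\top=I$. The encoders $((1-\varepsilon)K+\varepsilon K_*)^{1/2}O$ tend to $h$ as $\varepsilon\downarrow0$. By convexity they have strictly smaller loss, so $h$ is not a local minimizer. ∎

#### Separation

**Proof of Lemma 4.**

*Symmetry and spectrum.* Coordinate permutations and coordinatewise multiplication by vertices give both kinds of transitivity. An eigenbasis consists of the characters $\chi_B(t)=\prod_{i\in B}t_i$, with $B$ identified with its complement. The eigenvalue of $\chi_B$ is $\mathbb E\chi_B(\sigma)$, where $\sigma$ is uniform among sign vectors with exactly $2p$ negative entries. For $|B|=1$, it equals $1-4p/n$.

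Suppose $2\le|B|\le n-2$. For $p=2$, the eigenvalue is $1/5$. For large $p$, choose distinct $i_1,i_2\in B$ and distinct $j_1,j_2\notin B$. Swap the entries of $\sigma$ in the first pair $(i_l,j_l)$ on which they differ. This involution reverses the sign of $\chi_B$. Hence
$$|\mathbb E\chi_B(\sigma)|\le\Pr[\sigma_{i_1}=\sigma_{j_1},\ \sigma_{i_2}=\sigma_{j_2}]\longrightarrow(17/25)^2<3/5.$$
This identifies the least eigenspace. It also shows that the eigenvalue $1$ is simple, so the graph is connected.

*Equal edge lengths.* Write the linear map as $t\mapsto\sum_it_iv_i$. Then
$$\sum_{i\in J}\|v_i\|^2+2\sum_{i<j,\ i,j\in J}t_it_j\langle v_i,v_j\rangle$$
takes the same value for all vertices $t$ and all sets $J$ of size $2p$. Since $n\ge5$, the functions $t_it_j$ are distinct nonconstant characters. Thus the $v_i$ are orthogonal. Since $2p<n$, exchanging one element of $J$ shows that their norms are equal.

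*Independent sets.* For $p=2$, distinct nonadjacent vertices have inner product $1$. The Gram matrix of an independent set has diagonal entries $5$ and all other entries $1$, so it is nonsingular. The vectors lie in $\mathbb R^5$, so there are at most five.

For odd $p$, we use the polynomial method of Frankl and Wilson (1981). Distances between distinct members of an independent set are even, positive, below $4p$ and different from $2p$. Hence none is divisible by $p$. To each member $t$, associate the polynomial
$$f_t(v)=1-(n-\langle t,v\rangle)^{p-1}\quad\text{over }\mathbb F_p.$$
Since $n-\langle t,v\rangle$ is twice the distance, $f_t$ is $1$ at $t$ and $0$ at all other members. These functions are therefore linearly independent. Using $v_i^2=1$, each is multilinear of degree at most $p-1\le2n/5$. By Hoeffding's inequality, their number is at most
$$\sum_{j\le 2n/5}\binom nj\le2^ne^{-n/50}.$$
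Dividing by $|V|=2^{n-1}$ completes the proof. ∎

**Proof of Theorem 1.** Take $T(k,G_p)$ with $p$ large enough that Lemma 4 applies and $2e^{-n/50}<1/k$. By Bertrand's postulate, the least such $n$ is $O(\log k)$. Proposition 1 gives certification.

Since $\tau_G\ge3/5>1/(k-1)$ and $d\ge n$, Proposition 2(2) applies and $\min F=F_*$. By Lemmas 2 and 4, every minimizer is linear in $t$ with equal edge lengths, and hence equals $\rho Ut$. We have $\rho>0$ exactly when $\alpha\beta<(1+\tau_G)/4$, and this bound is at least $2/5$. Proposition 2 gives the claims about predictions.

For $\rho>0$, the code is injective on the $2^{n-1}$ equally likely styles. A function of $h$ that admits correct training predictions is a proper coloring of $G_p$. Each of its values has probability at most $\iota$, so its entropy is at least $\log(1/\iota)\ge n/50-\log2$. ∎

#### Exact Mutual Information

Fix $k\ge3$ and now put $n=kr-1$. Let $G$ be the Kneser graph on the $r$-subsets of $[n]$. Its independent sets are the intersecting families. All limits below are as $r\to\infty$. We use three published results.

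- An intersecting family of $j$-subsets of $[n]$, with $j\le n/2$, has density at most $j/n$ (Erdős, Ko, and Rado 1961). The sets containing a fixed point attain this bound, so $\iota=r/n$. Thus $\iota>1/k$ and $\iota\to1/k$.
- For $n>2r$, the walk on $G$ has norm $\theta=r/(n-r)$ on mean-zero functions (Lovász 1979). In particular, $G$ is connected and $\theta\to1/(k-1)$.
- Under a product measure on subsets of $[n]$, any two decreasing events are nonnegatively correlated (Harris 1960).

The next lemma is an asymptotic form of a theorem of Frankl and Füredi (1986). Its proof follows Kleitman (1966).

**Lemma 6 (Two Intersecting Families).** *The union of two independent sets of $G$ has density at most $2/k-1/k^2+o(1)$.*

*Proof.* Let $\mathcal U,\mathcal U'$ be their upward closures, which are also intersecting. Fix $\gamma\in(1/k,1/2)$, and let $R$ contain each element of $[n]$ independently with probability $\gamma$. Then $r\le|R|\le n/2$ with probability $1-o(1)$.

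Applying Erdős–Ko–Rado to each size gives $\Pr[R\in\mathcal U]\le\gamma+o(1)$, and likewise for $\mathcal U'$. Harris's inequality gives $\Pr[R\in\mathcal U\cup\mathcal U']\le2\gamma-\gamma^2+o(1)$.

Given $|R|\ge r$, a random $r$-subset of $R$ is uniform on $V$. If it lies in either family, then $R\in\mathcal U\cup\mathcal U'$. So the union has density at most $2\gamma-\gamma^2+o(1)$. Let $\gamma\downarrow1/k$. ∎

**Lemma 7 (Large Color Classes).** *Consider independent sets $I$ of $K_k\times G$ with $\mu(I)\ge1/k-o(1)$, along a sequence on which $m$ converges.*

1. *The limit of $m$ is $0$ or $1/k$.*
2. *If each $I$ has $\mu(I)\ge1/k$ and is not a content class, the limit is $1/k$.*
3. *If the limit is $1/k$, then $\mu\big(I\,\triangle\,([k]\times M)\big)\to0$.*

*Proof.* Let $f$ be the walk operator of $G$ applied to the indicator of $M$. It is supported on $N(M)$, has mean $m$, and satisfies $\mathbb Ef^2\le m^2+\theta^2(m-m^2)$. Cauchy–Schwarz gives the bound of Tanner (1984),
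$$\nu\ge\frac{m}{\theta^2+(1-\theta^2)m}.$$
Together with (4), this yields
$$k\mu(I)-1\le m\left[k-1-\frac1{\theta^2+(1-\theta^2)m}\right].\tag{5}$$
At $\theta=1/(k-1)$, the bracket is strictly increasing in $m$ and vanishes at $m=1/k$. So it has a negative limit whenever $\lim m<1/k$. Also $m\le\iota$, so $\lim m\le1/k$. Since the left side of (5) is at least $-o(1)$, claim 1 follows.

Under the hypothesis of claim 2, Lemma 5 gives $m>0$. The bracket in (5) is then nonnegative, which forces $m\to1/k$.

For claim 3, (4) gives $m+\nu\ge m/\iota\to1$. Thus $I$ has mass $o(1)$ outside $[k]\times M$. Since $\mu(I)\ge m-o(1)$, it also covers all but $o(1)$ of the mass of that set. ∎

**Lemma 8 (Certification).** *For all sufficiently large $r$, the task $T(k,G)$ is certified.*

*Proof.* It suffices to show that every proper coloring other than $z$ has entropy greater than $\log k$. Suppose this fails for infinitely many $r$. By Jensen's inequality, the class masses $\mu_i$ of an offending coloring of entropy $H$ satisfy
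$$\sum_i\mu_i^2\ge e^{-H}\ge1/k.\tag{6}$$
The largest mass is therefore at least $1/k$. Some largest class $I$ is not a content class. This is immediate if its mass exceeds $1/k$. Otherwise (6) forces all masses to equal $1/k$, and we use that the coloring differs from $z$. By (4) and $m\le\iota$, we have $\mu(I)\le\iota$, so $\mu(I)\to1/k$.

Let $I'$ be a largest remaining class, with associated set $M'$ of density $m'$. Inequality (6) gives
$$1/k\le\mu(I)^2+\mu(I')(1-\mu(I)),$$
so $\mu(I')\ge1/k-o(1)$. Pass to a subsequence on which $m$ and $m'$ converge. By Lemma 7, $m\to1/k$, the class $I$ agrees with $[k]\times M$ up to mass $o(1)$, and one of two cases holds.

*Case $m'\to0$.* Since $I'$ is disjoint from $I$, it has mass $o(1)$ in $[k]\times(M\cup M')$. Elsewhere it has at most one point per style. Hence $\mu(I')\le(1-1/k)/k+o(1)$, a contradiction.

*Case $m'\to1/k$.* Now $I'$ agrees with $[k]\times M'$ up to mass $o(1)$. Since $I$ and $I'$ are disjoint, $M\cap M'$ has density $o(1)$. Then $M\cup M'$ has density $2/k-o(1)$, contradicting Lemma 6. ∎

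**Proof of Theorem 2.** Take the task of Lemma 8. An encoder is lossless exactly when the code distributions of each conflicting pair are mutually singular. Equivalently, the posterior of $x$ given $u$ is almost surely supported on an independent set.

Since $\iota>1/k$, (4) shows that independent sets have mass at most $\iota$. Equality forces $m=\iota$ and $m+\nu=1$, and hence $I=[k]\times M$. Therefore
$$I(x;u)=\log|\mathcal X|-H(x\mid u)\ge\log(1/\iota).$$
Equality holds only if the posterior is almost surely uniform on a set of the form $[k]\times M$.

The bound is attained by taking $u$ to be a uniformly random element of $t$. This encoder is lossless because adjacent styles are disjoint, and it has $I(x;u)=\log(n/r)$.

So for every optimal encoder, the posterior probability of $(z,t)$ does not depend on $z$. By Bayes' rule and uniformity of $x$, neither does the code distribution. A swapped sample then has the same code distribution and context as a training sample with the opposite label. It is misclassified almost surely. ∎

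### B.2 Proofs in Example Approach Section

**Proof of Theorem 3.**

*Part 1.* The conflict graph is bipartite with parts given by $z$, and balance excludes isolated vertices. It is connected, since otherwise exchanging the colors in one component would contradict certification. Thus $\tau=1$, and the least eigenspace is spanned by the function equal to $\pm1$ according to $z$.

The encoders satisfying (a) and (b) of Lemma 2 are exactly those that map the two contents to $\pm v$ with $\|v\|^2=\alpha s_*$. In each context the label determines $z$, so these encoders attain $F_*$. Hence they are precisely the minimizers. We have $v\ne0$ exactly when $\alpha\beta<1/2$. In that case hidden and reference values are in bijection, and (1) classifies both codes correctly in every context.

*Part 2.* Rescale so that the noise variance is $1$ and the penalty weight is $\lambda=\alpha\beta$. Let $\delta$ be the least distance between codes of inputs with different $z$. By full contrast, it is also the least distance between conflicting inputs.

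Binary entropy at $\pi$ lies between $\min(\pi,1-\pi)$ and $2\sqrt{\pi(1-\pi)}$. For two unit Gaussian densities at distance $b$, their minimum integrates to $2\Phi(-b/2)$, where $\Phi$ is the normal distribution function. Their geometric mean integrates to $e^{-b^2/8}$. Using subadditivity of the square root, we obtain
$$2\eta\,\Phi(-\delta/2)\le H(y\mid h(x)+\xi,w)\le Ce^{-\delta^2/8}.\tag{7}$$
Here $\eta$ is the least training probability and $C$ depends only on the data.

Let $\tilde x$ be an independent copy of $x$. Put $\kappa=\frac12\Pr[z(x)\ne z(\tilde x)]$ and $R^2=8\log(1/\lambda)$. A regular simplex of side $R$, indexed by $z$ and centered under $P$, has $\mathbb E\|h\|^2=\kappa R^2$. So every minimizer has $F(h)\le\lambda(C+\kappa R^2)$.

As $\lambda\to0$, (7) and $\log\Phi(-b)\sim-b^2/2$ give $\delta\ge(1-o(1))R$. Moreover,
$$C+\kappa R^2\ge\mathbb E\|h\|^2\ge\kappa\delta^2+\tfrac12\mathbb E\big[\|h(x)-h(\tilde x)\|^2\,\mathbf 1_{z(x)=z(\tilde x)}\big].$$
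Hence codes with equal $z$ are at distance $o(R)$, uniformly over minimizers.

Evaluate (1) at the code of any sample. By Definition 1, its context has a training input with the same $z$, so the correct label has weight at least $\eta e^{-o(R^2)}$. All training inputs with the other label have a different $z$, so that label has weight at most $e^{-\delta^2/2}$. For small $\lambda$, the correct label wins. ∎

### B.3 Proofs in Minimal Example Section

**Proof of Corollary 1.** Apply Lemma 4 with $p=2$. Proposition 1 gives the first row. Proposition 2, with Lemmas 2 and 4, shows that every minimizer is $\rho Ut$ with $\rho>0$. This code has sixteen equally likely values and test accuracy $14/30$. Lemma 3 gives the claim about local minimizers. ∎

**Proof of Proposition 3.** The conflict graph is the path $1,2,3,4$, with masses $(3,1,1,3)/8$. The parity coloring has entropy one bit. Every other proper coloring either strictly refines it or is $\{1,4\},\{2\},\{3\}$. The latter has entropy $\frac34\log_2\frac83>1$ bit. All these alternatives use at least three colors, so the data are certified.

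The prediction loss in context $i$ depends only on $\|h(i)-h(i+1)\|$. It is nonincreasing in this distance, because a smaller separation can be simulated by shrinking the observation and adding noise.

Let $h$ be a minimizer and put $R_i=\|h(i)\|$. We claim that $R_2\ge3R_1$. Otherwise, replace $(R_1,R_2)$ by $(s/4,3s/4)$, where $s=R_1+R_2$. Place all four codes on one line, with the resulting norms and alternating signs. This preserves $R_1+R_2$ and increases $R_2$, so none of the three distances decreases. It strictly reduces $3R_1^2+R_2^2$ and hence the penalty, a contradiction. By symmetry, $R_3\ge3R_4$.

Using the same symmetry, assume $R_4\le R_1$. Then
$$\|h(4)-h(1)\|\le2R_1\le R_2-R_4\le\|h(4)-h(2)\|.$$
At the test sample $(x,w)=(4,1)$, decoder (1) therefore favors the label of input $1$ by odds of at least $6$. The correct label is that of input $2$. ∎
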